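# Consistency of Multiclass Importance Reweighting by Conditioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Importance reweighting lets a classifier be trained with an ordinary surrogate loss when an unknown proportion of its labels was assigned at random. Wang, Liu, and Tao stated that the learned multiclass classifier converges to the one that is optimal for clean data. We give a short and complete proof. Up to a constant factor, the weight of an example is the conditional probability that its label was left untouched. Jensen's inequality therefore bounds the sampling error of the reweighted risk by that of a clean sample. No symmetrization, contraction lemma, or concentration inequality is needed, and the weights, the noise proportion, and the classifier may all be learned from one sample. The theorem fails for an unrestricted hypothesis class even without noise, so we make its regularity conditions explicit. For convex finite-dimensional models, integrable losses and a unique optimal classifier suffice.**

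***Index Terms*—Consistency, importance reweighting, Jensen's inequality, label noise, multiclass classification.**

## I. Introduction

Large training sets are often labeled by many people, some of whom answer without examining the data. A learner then receives a mixture of genuine and random labels and cannot tell them apart. Importance reweighting addresses this by attaching a nonnegative weight to each loss, so existing training algorithms remain usable.

Wang, Liu, and Tao [1] developed this strategy for multiclass classification. Their main result [1, Theorem 2] assumes a convex loss and an *anchor*, that is, a point at which some clean class probability is zero or one. It states that the minimizer $f_n$ of the empirical risk with estimated weights converges to the minimizer $f^*$ of the clean risk.

The argument in [1] is an outline. It invokes the law of large numbers for a supremum over the hypothesis class, with weights that depend on the whole sample. It then passes from convergence of risks to convergence of classifiers. The established way to fill in such an outline uses Rademacher complexity [2].

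In this paper, we replace that machinery with one observation. The examples that escaped random labeling form a clean sample, and reweighting takes a conditional expectation of their losses. Conditioning cannot increase an expected supremum. The remaining error, caused by estimating the weights, vanishes by dominated convergence.

Some restriction on the hypothesis class is unavoidable, because the statement in [1] is false without one. For a general class, we require an integrable bound on the losses and the classical condition for consistency of empirical risk minimization (ERM) on *clean* data. The loss need not be convex. For convex finite-dimensional models, including unbounded linear and polynomial ones, we prove $f_n\to f^*$ without assuming any uniform law of large numbers.

Section II discusses earlier work, and Section III fixes the model. Section IV contains the proof, an estimator that needs no smoothness, and examples explaining the hypotheses. Section V concludes.

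## II. Related Work in the Literature

The closest work is that of Liu and Tao [2], who introduced the binary weights and estimated the noise rates by minimizing a conditional probability. For bounded weighted losses, they control the sampling error by a Rademacher bound and Talagrand's contraction lemma. The Rademacher bound itself rests on symmetrization and concentration. They then treat particular weight estimators separately. Xia *et al.* [3] gave a generalization bound for reweighted multiclass networks with bounded Lipschitz losses. Separating the sampling error from the error in the weights is standard; see also Vogel *et al.* [4].

A second line of work concerns the noise proportion. Blanchard *et al.* [5] constructed a universally consistent estimator of a mixture proportion, and Menon *et al.* [6] used the extrema of the noisy class probability. Reeve and Kabán [7] observed that local averaging biases an estimated extremum in only one direction. Section IV-D uses their observation.

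Our other ingredients also have precedents. Replacing acceptance indicators by conditional expectations is the Rao–Blackwellization of Casella and Robert [8]. Zadrozny *et al.* [9] reduced weighted learning to unweighted learning by rejection sampling, and Elkan and Noto [10] used posterior probabilities as example weights. Localizing a convex minimization problem is classical; we follow Hjort and Pollard [11]. Our contribution is the direct comparison of the reweighted and clean empirical processes in (6), and the resulting proof.

## III. Formulation of Learning With Partially Corrupted Labels

Let $X\in\mathbb R^d$ have support $\mathcal X$, and let $Y=(Y^1,\ldots,Y^m)$ be the indicator vector of its class, where $m\ge2$. Let $U$ be the indicator vector of a uniformly random class. Let $Z\in\{0,1\}$ satisfy $P(Z=1)=1-\gamma$, where $0\le\gamma<1$. The variables $(X,Y)$, $U$, and $Z$ are independent. The observed label is $\hat Y=Y$ if $Z=1$, and $\hat Y=U$ otherwise. From $n$ independent copies, the learner sees only the pairs $(X_i,\hat Y_i)$. This is the noise model of [1].

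The clean risk of a classifier $f$ in a class $F$ is

$$
R(f)=\sum_{k=1}^m R_k(f),\qquad R_k(f)=\mathbb E\,\ell_k(f;X,Y^k), \tag{1}
$$

and $f^*$ denotes a minimizer of $R$ over $F$. The *one-vs-rest* setting of [1] is $\ell_k(f;x,y)=\ell(f_k(x),y)$. Other settings are covered in Section IV-E.

For $y\in\{0,1\}$, put $p_k(x,y)=P(Y^k=y\mid X=x)$ and $a_y=P(U^k=y)$, so that $a_1=1/m$ and $a_0=1-1/m$. Splitting according to $Z$ gives

$$
q_k(x,y):=P(\hat Y^k=y\mid X=x)=(1-\gamma)\,p_k(x,y)+\gamma a_y. \tag{2}
$$

As usual, estimators and suprema over $F$ are assumed measurable.

## IV. Consistency of Importance Reweighting

### A. Interpretation of the Weights

The importance weight of [1] is $\beta_k=p_k/q_k$. We work with its multiple $w_{ik}=(1-\gamma)\beta_k(X_i,\hat Y_i^k)$.

*Lemma 1:* Almost surely, with $y=\hat Y_i^k$,

$$
w_{ik}=1-\frac{\gamma a_y}{q_k(X_i,y)}=P(Z_i=1\mid X_i,\hat Y_i^k). \tag{3}
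$$

In particular, $0\le w_{ik}\le1$ and $\mathbb E\,w_{ik}=1-\gamma$.

*Proof:* The term $(1-\gamma)p_k(x,y)$ in (2) is $P(Z=1,\hat Y^k=y\mid X=x)$. Divide by $q_k(x,y)$, which is almost surely positive at the observed pair. □

### B. Estimation of the Weights and of $\gamma$

Let $\hat q_k(x,\cdot)$ be a probability vector estimating $q_k(x,\cdot)$. It may depend on the entire noisy sample. Define

$$
\hat\gamma=\inf_{x\in\mathcal X,\,k,\,y}\frac{\hat q_k(x,y)}{a_y},
\qquad
\hat w_{ik}=1-\frac{\hat\gamma\,a_{\hat Y_i^k}}{\hat q_k(X_i,\hat Y_i^k)}, \tag{4}
$$

with $\hat w_{ik}=0$ if the denominator vanishes. These are the estimates in [1, Eqs. (19) and (10)], with the weight multiplied by $1-\hat\gamma$. The definition of $\hat\gamma$ gives $0\le\hat w_{ik}\le1$. The training objective is

$$
G_n(f)=\frac1n\sum_{k=1}^m\sum_{i=1}^n\hat w_{ik}\,\ell_k(f;X_i,\hat Y_i^k). \tag{5}
$$

It has the same minimizers as the objective of [1] whenever the latter is defined, that is, whenever $\hat\gamma<1$.

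Let $I$ be an independent uniform index in $\{1,\ldots,n\}$. We call the estimates *consistent* if, for all $k$ and $y$,

$$
\hat\gamma\to\gamma\quad\text{and}\quad \hat q_k(X_I,y)-q_k(X_I,y)\to0\quad\text{in probability}. \tag{C}
$$

The anchor serves only to establish (C).

*Lemma 2:* Suppose that $p_k(x,y)=0$ for some $x\in\mathcal X$, $k$, and $y$. If $\hat q\to q$ uniformly on $\mathcal X$ in probability, then (C) holds.

*Proof:* By (2), $\inf q_k(x,y)/a_y=\gamma$. Hence $|\hat\gamma-\gamma|\le m\sup|\hat q-q|$. □

In [1], the availability of a consistent estimator is taken for granted. Section IV-D constructs one.

### C. Convergence Analysis

Our condition on the class is that there is a function $L$ with $\mathbb E L(X)<\infty$ such that

$$
\begin{gathered}
|\ell_k(f;x,y)|\le L(x)\quad\text{for all } f\in F,\ k,\ x,\ y,\\
\Delta_n:=\sum_{k=1}^m\mathbb E\sup_{f\in F}\Big(R_k(f)-\frac1n\sum_{i=1}^n\ell_k(f;X_i,Y_i^k)\Big)\to0.
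\end{gathered}\tag{H}
$$

Neither the noise proportion nor the weights appear in (H). We call $f^*$ *well separated* in a given metric if $R(g_j)\to R(f^*)$ implies $g_j\to f^*$ for every sequence in $F$. This is the implication used in the last step of the argument in [1].

*Theorem 1:* Assume (C) and (H). Let $f_n\in F$ satisfy $G_n(f_n)\le G_n(f^*)$, as every minimizer of $G_n$ does. Then $\mathbb E R(f_n)\to R(f^*)$. Consequently, $f_n\to f^*$ in probability in any metric in which $f^*$ is well separated.

*Proof:* Fix $k$, and consider the centered clean losses $\xi_i(f)=R_k(f)-\ell_k(f;X_i,Y_i^k)$. Let $\mathcal G$ be generated by all the $Z_i$ and by those pairs $(X_i,Y_i)$ with $Z_i=1$. Let $\mathcal O$ be generated by all the pairs $(X_i,\hat Y_i^k)$. Then

$$
\begin{aligned}
\mathbb E[\xi_i(f)\mid\mathcal G]&=Z_i\,\xi_i(f),\\
\mathbb E[Z_i\,\xi_i(f)\mid\mathcal O]&=w_{ik}\big(R_k(f)-\ell_k(f;X_i,\hat Y_i^k)\big).
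\end{aligned}\tag{6}
$$

The first identity holds because an unrevealed $\xi_i(f)$ has mean zero. The second follows from Lemma 1, since $Y_i=\hat Y_i$ when $Z_i=1$.

Let $T_n(f)$ be the last expression in (6), averaged over $i$ and summed over $k$. A conditional expectation preserves means and, by Jensen's inequality, does not increase an expected supremum. Applying this twice for each $k$ gives

$$
\mathbb E\,T_n(f^*)=0,\qquad \mathbb E\sup_{f\in F}T_n(f)\le\Delta_n. \tag{7}
$$

Next, put $\bar w_k=\frac1n\sum_i w_{ik}$. By the definitions of $G_n$ and $T_n$, every $f\in F$ satisfies $|(1-\gamma)R(f)-G_n(f)-T_n(f)|\le e_n$, where

$$
e_n=\sum_{k=1}^m\Big(|1-\gamma-\bar w_k|\;\mathbb E L(X)+\frac1n\sum_{i=1}^n|\hat w_{ik}-w_{ik}|\,L(X_i)\Big).
$$

Apply this at $f_n$ and at $f^*$, and use $G_n(f_n)\le G_n(f^*)$ and (7). We obtain

$$
0\le(1-\gamma)\big(\mathbb E R(f_n)-R(f^*)\big)\le\Delta_n+2\,\mathbb E e_n. \tag{8}
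$$

It remains to check that $\mathbb E e_n\to0$. The law of large numbers gives $\mathbb E|1-\gamma-\bar w_k|\to0$. The denominator $q_k(X_I,\hat Y_I^k)$ in (3) is almost surely positive, and its law does not depend on $n$. Thus (C) gives $\hat w_{Ik}-w_{Ik}\to0$ in probability, and also in mean, since both weights lie in $[0,1]$. The second term of $e_n$ has expectation

$$
\mathbb E\big[|\hat w_{Ik}-w_{Ik}|L(X_I)\big]\le M\,\mathbb E|\hat w_{Ik}-w_{Ik}|+\mathbb E\big[L(X)\mathbf 1_{L(X)>M}\big]
$$

for every $M>0$. Let $n\to\infty$ and then $M\to\infty$. This proves convergence of the expected risk. Since $R(f_n)\ge R(f^*)$, Markov's inequality gives the last assertion. □

Convexity has not been used so far. In finite dimension, it replaces both (H) and the separation condition.

*Corollary 1:* Assume (C). Let $F\subseteq\mathbb R^r$ be closed and convex. Suppose that each $\ell_k(\cdot\,;x,y)$ is convex on $\mathbb R^r$, that $\mathbb E|\ell_k(f;X,y)|<\infty$ for all $f\in\mathbb R^r$, $k$, and $y$, and that $f^*$ is unique. If $f_n\in F$ and $G_n(f_n)\le G_n(f^*)$, then $f_n\to f^*$ in probability.

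*Proof:* Use the maximum norm, and let $Q_t$ be the closed cube of radius $t$ about $f^*$. Let $L(x)$ be three times the maximum of $|\ell_k(v;x,y)|$ over $k$, $y$, and the vertices and center $v$ of $Q_2$. This function is integrable. Convexity bounds each loss on $Q_2$ above by $L/3$ and, by reflection through the center, below by $-L$. A segment in $Q_1$ can be prolonged by one unit inside $Q_2$, so monotonicity of slopes makes each loss $2L(x)$-Lipschitz on $Q_1$.

Consider the compact class $K=F\cap Q_1$. The law of large numbers on a finite $\varepsilon$-net of $K$ gives $\limsup\Delta_n\le4m\varepsilon\,\mathbb E L(X)$ for this class. Hence $K$ satisfies (H). Also, $R$ is continuous on $K$, so its unique minimizer is well separated there.

Put $g_n=f^*+(f_n-f^*)/\max(1,\|f_n-f^*\|)\in K$. The weights are nonnegative, so $G_n$ is convex and $G_n(g_n)\le G_n(f^*)$. Theorem 1 applied to $K$ gives $\min(1,\|f_n-f^*\|)=\|g_n-f^*\|\to0$ in probability. □

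### D. An Instantiation of the Estimator

A smoothed histogram satisfies (C) without any density or smoothness assumption. Take nested finite partitions $\mathcal P_n$ of $\mathbb R^d$ that generate the Borel sets and have at most $n^{1/4}$ cells. Slowly growing dyadic grids, with one exterior cell, will do. Let $P_n$ be the empirical distribution and $s=n^{-1/3}$. For $x$ in a cell $A\in\mathcal P_n$, set

$$
\hat q_k(x,y)=\frac{P_n(X\in A,\ \hat Y^k=y)+s\,a_y}{P_n(X\in A)+s}. \tag{9}
$$

*Proposition 1:* If $\operatorname{ess\,inf}p_k(X,y)=0$ for some $k$ and $y$, then (9) satisfies (C). In particular, this holds if $p_k(\cdot,y)$ is zero and continuous at a point of $\mathcal X$.

*Proof:* Let $\bar q$ be the deterministic function obtained by replacing $P_n$ with $P$ in (9). The variances of the frequencies in the numerator sum, over $A$, $k$, and $y$, to at most $m/n$. Their largest error $\delta_n$ is therefore $O_P(n^{-1/2})$, and $\sup|\hat q-\bar q|\le3\delta_n/s\to0$ in probability. So it suffices to verify (C) for $\bar q$.

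On a cell $A$, $\bar q_k(\cdot,y)$ is a convex combination of $a_y$ and the cell average of $q_k(\cdot,y)$. The coefficient of $a_y$ is $s/(P(X\in A)+s)$, whose mean over $X$ is at most $s|\mathcal P_n|\to0$. The cell averages converge to $q_k(\cdot,y)$ in $L^1$ by Lévy's theorem, which states that conditional expectations of an integrable variable along increasing σ-fields converge in $L^1$ to its conditional expectation given the σ-field they generate. Thus $\bar q_k(X,y)\to q_k(X,y)$ in $L^1$, which gives the second part of (C).

By (2), both terms of the convex combination are at least $\gamma a_y$, so $\inf\bar q_k(x,y)/a_y\ge\gamma$. For the given $k$ and $y$ and any $\varepsilon>0$, the event $q_k(X,y)/a_y<\gamma+\varepsilon$ has positive probability. Averaging $\bar q_k(X,y)/a_y$ over this event shows that the upper limit of the infimum is at most $\gamma+\varepsilon$. □

The same proof works if the infimum in (4) is taken over $\mathbb R^d$, so the support need not be known.

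### E. Discussion

*1) Other Classification Settings:* For a loss defined on the whole label, let $\ell_k(f;x,1)$ be the loss for class $k$, and set $\ell_k(f;x,0)=0$. This gives the reweighted risk in [1, Eq. (8)] and includes multinomial logistic regression. For a *one-vs-one* subproblem, retain only the terms of its two classes. Up to positive factors, (1) and (5) are then the risks of that subproblem, with the ratio of its clean and noisy distributions as the weight.

*2) The Hypothesis Class:* Convexity of the loss and an anchor do not suffice. Take $m=2$, $\gamma=0$, $X$ uniform on $[0,1]$, $Y=(1,0)$, the squared loss, and the exact weights. Let $F$ consist of the constant $(\frac12,\frac12)$ and all maps that equal $(1,0)$ on a finite set and $(0,1)$ elsewhere. The constant is the unique optimum and has risk $\frac12$. Every empirical minimizer interpolates the sample and has risk $2$.

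The requirement $\Delta_n\to0$ is the classical remedy. ERM is called *nontrivially consistent* if, on every nonempty upper level set of the risk, the infimum of the empirical risk converges in probability to that of the risk. For bounded risks, the key theorem of Vapnik and Chervonenkis [12, Ch. 2] states that this is equivalent to one-sided uniform convergence in probability. Given $L$, the condition $\Delta_n\to0$ therefore says exactly that ERM is nontrivially consistent for each of the $m$ clean subproblems. Our proof does not use this equivalence.

*3) The Integrable Bound:* This part of (H) cannot be deleted either. Take $m=2$, $\gamma=\frac12$, $Y=(1,0)$, and $P(X>t)=t^{-1/3}$ for $t\ge1$. Use the hinge loss and $F=\{f^*,0\}$ with $f^*(x)=(x,-x)$. The clean risks are $0$ and $2$, and $\Delta_n=0$.

Let $\hat q$ be exact at $x=1$, and let it overestimate the probability of the wrong label by $1/n$ elsewhere. Lemma 2 applies, and wrong labels receive weight $4/(n+4)$ for $n\ge2$. With probability tending to one, some wrongly labeled example has $X_i>n^{5/2}$. For large $n$ this forces $G_n(f^*)>2\ge G_n(0)$, so $f_n=0$.

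*4) The Anchor:* If $X$ has no atoms, an anchor can be created by changing $p$ at a single point. The models $(\gamma,p)$ and $(0,q)$ can then both be given anchors, although they generate the same observations. The anchor must therefore be tied to the distribution. Lemma 2 does this through uniform convergence, and Proposition 1 through the essential infimum.

## V. Conclusion

The consistency of multiclass importance reweighting follows from the two conditional expectations in (6). They transfer the clean-data error $\Delta_n$ to the noisy problem at the cost of a factor $1/(1-\gamma)$, without introducing a complexity measure for the weighted class. Because the rescaled weights lie in $[0,1]$, estimating them on the training sample adds only a vanishing term. The argument bounds the excess risk in expectation; high-probability rates such as those of [2] would require an additional concentration step.

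## References

[1] R. Wang, T. Liu, and D. Tao, "Multiclass learning with partially corrupted labels," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 6, pp. 2568–2580, 2018.

[2] T. Liu and D. Tao, "Classification with noisy labels by importance reweighting," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 38, no. 3, pp. 447–461, 2016.

[3] X. Xia, T. Liu, N. Wang, B. Han, C. Gong, G. Niu, and M. Sugiyama, "Are anchor points really indispensable in label-noise learning?" in *Proc. NeurIPS*, 2019.

[4] R. Vogel, M. Achab, S. Clémençon, and C. Tillier, "Weighted empirical risk minimization: Sample selection bias correction based on importance sampling," arXiv:2002.05145, 2020.

[5] G. Blanchard, G. Lee, and C. Scott, "Semi-supervised novelty detection," *J. Mach. Learn. Res.*, vol. 11, pp. 2973–3009, 2010.

[6] A. K. Menon, B. van Rooyen, C. S. Ong, and R. C. Williamson, "Learning from corrupted binary labels via class-probability estimation," in *Proc. ICML*, 2015, pp. 125–134.

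[7] H. W. J. Reeve and A. Kabán, "Classification with unknown class-conditional label noise on non-compact feature spaces," in *Proc. COLT*, 2019.

[8] G. Casella and C. P. Robert, "Rao-Blackwellisation of sampling schemes," *Biometrika*, vol. 83, no. 1, pp. 81–94, 1996.

[9] B. Zadrozny, J. Langford, and N. Abe, "Cost-sensitive learning by cost-proportionate example weighting," in *Proc. ICDM*, 2003, pp. 435–442.

[10] C. Elkan and K. Noto, "Learning classifiers from only positive and unlabeled data," in *Proc. KDD*, 2008, pp. 213–220.

[11] N. L. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes," preprint, 1993; arXiv:1107.3806.

[12] V. N. Vapnik, *The Nature of Statistical Learning Theory*, 2nd ed. New York, NY, USA: Springer, 2000.
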